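\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{The Value of Learning the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple kernel learning rests on the hope that a kernel learned from the labels beats a kernel fixed in advance. In this paper we determine how large this advantage can be in minimax regression, for every convex set of nonnegative weights and for $M$ arbitrarily correlated kernels. Up to a logarithmic factor, the largest gain is given by the value of a simple guessing game on the weight set. For $\ell_p$ block norms we obtain the exact exponents, which have a phase transition at $p=4/3$. The sparse and the non-sparse formulations differ in kind. A fixed kernel with $M$ times more data always catches up with $\ell_1$ kernel learning, whereas for $1<p<2$ it can need exponentially more. The gain that survives every polynomial increase of the sample is largest among block norms at $p=4/3$, where it is $M^{1/4+o(1)}$. The elastic net retains $M^{1/2+o(1)}$, which is optimal among all convex weight sets.
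\end{abstract}

\section{Introduction}
\emph{Multiple kernel learning} (MKL) \cite{Lan04} replaces the choice of one kernel by the choice of a set $\Theta$ of weights for $M$ base kernels. Kloft, R\"uckert and Bartlett \cite{KRB10} brought the usual choices, $\ell_p$ block norms and the elastic net, into one criterion and compared them with a fixed sum kernel. The gains varied with the data, and $p=4/3$ was the most robust choice in their simulations. Behind such comparisons is a question raised by Cortes \cite{Cor09}: can learning the kernel help? More precisely, how much can it help, and with which regularizer? Existing theory approaches this from three sides:
\begin{itemize}
\item[(I)] Uniform convergence bounds \cite{SreBen06,CMR10,KRB10} hold for arbitrary bounded kernels. They limit the price of learning the weights, but do not measure the benefit.
\item[(II)] Fast rates are known for many regularizers \cite{KolYua10,KloBla11,Suz11}. Their sharp forms assume that the kernels are uncorrelated or incoherent, although base kernels usually describe the same inputs and overlap heavily.
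\item[(III)] Statistics compares linear with nonlinear estimators. For orthogonal kernels of rank one and $p<2$, the ratio of their risks can be $M^{1-p/2}$, up to logarithms \cite{DLM90,DonJoh94}. For $p=1$, Zhang \cite{Zha13} determined the minimax risk of arbitrary rank-one kernels in fixed design up to a logarithm. For $p\ge2$, linear estimators in fixed design are optimal up to logarithms \cite{JudNem18}; see also \cite{Ney25}.
\end{itemize}
None of this determines the gain for general kernels in the range $p<2$, which is the range described by a constraint on the kernel weights.

In this paper we settle this question for the minimax squared risk. We allow the fixed kernel to be any kernel chosen without the labels, and we give it $N\ge1$ times as much data as the learner. Let $G_\Theta(N)$ be the largest possible ratio of the two risks. We show that
\[
 c\,\Gamma_\Theta(N)\;\le\;G_\Theta(N)\;\le\;C\,\Gamma_\Theta(N)\ln\bigl(8\Gamma_\Theta(N)\bigr)
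\]
with absolute constants. Here $\Gamma_\Theta(N)$ is the least $D$ such that a random guess from $\Theta$ maximizes any given nonnegative linear function within a factor $D$ with probability at least $1/(ND)$. The upper bound rests on a new statement about convex families of positive semidefinite matrices. The lower bound is attained by a rule that learns the weights and then runs an ordinary kernel method.

We evaluate the formula for all symmetric weight sets, including those of \cite{KRB10}. This reveals two effects that cannot occur for uncorrelated kernels. For $4/3<p<2$ the gain exceeds the classical $M^{1-p/2}$ by a power of $M$. For every $1<p<2$, but not for $p=1$, learning the weights can save exponentially many examples.

\section{Learned and Fixed Kernels}\label{SEC-setting}

This section defines the gain, the game that will describe it, and the estimators we use. Throughout, $M\ge2$ and $C$ denotes absolute constants. We write $\Pi_V$ for the orthogonal projection on $V$, $\Pi_V^\perp=I-\Pi_V$, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue (zero if $j$ exceeds the dimension).

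\subsection{Multiple Kernel Learning}
A \emph{weight set} is a compact convex set $\Theta\subset\R_+^M$ that contains a vector with positive entries. An \emph{instance} consists of an input distribution $P$ and bounded measurable kernels $k_1,\dots,k_M$ with separable reproducing kernel Hilbert spaces $\mathcal H_m$. Let $T_m$ be the integral operator of $k_m$ on $L_2(P)$. A subscript $\theta$ always denotes a mixture, as in $k_\theta=\sum_m\theta_mk_m$ and $T_\theta=\sum_m\theta_mT_m$. The hypothesis class is the union of the unit balls of all the $k_\theta$. As a subset of $L_2(P)$, whose norm we denote by $\|\cdot\|$, it is
\begin{equation}\label{class}
 \F=\bigl\{T_\theta^{1/2}g:\ \theta\in\Theta,\ \|g\|\le1\bigr\}.
\end{equation}
We assume $\F\ne\{0\}$. The instance is \emph{normalized} if $k_\theta(x,x)\le1$ for all $x$ and all $\theta\in\Theta$, so that $|f|\le1$ on $\F$.

The criterion of \cite{KRB10} minimizes an empirical loss of $f=\sum_mf_m$ plus a multiple of $\|w\|_p^2+\mu\|w\|_2^2$, where $w_m=\|f_m\|_{\mathcal H_m}$. For $1\le p<2$ write $p=2q/(q+1)$. Then $\|w\|_p^2$ is the minimum of $\sum_mw_m^2/\eta_m$ over $\eta\ge0$ with $\|\eta\|_q\le1$ \cite{MicPon05}. Hence the unit ball of this regularizer is the class \eqref{class} for
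\[
 \Theta_{q,\mu}=\Bigl\{\Bigl(\frac{\eta_m}{1+\mu\eta_m}\Bigr)_{m=1}^M:\ \eta\ge0,\ \|\eta\|_q\le1\Bigr\}.
\]
This set is convex because $\eta_m=\theta_m/(1-\mu\theta_m)$ is convex in $\theta_m$. Block norms correspond to $\mu=0$ and the elastic net to $q=1$.

\subsection{The Gain and the Guessing Game}
We observe $n$ independent examples $x_i\sim P$, $y_i=f(x_i)+\xi_i$, with $f\in\F$ and independent standard Gaussian noise $\xi_i$. All methods know the instance, which amounts to having unlimited unlabeled data. The minimax risk is
\[
 R_n=\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2 .
\]
A \emph{fixed-kernel method} is an estimator $\hat f=\sum_iy_ig_i$ whose functions $g_i\in L_2(P)$ may depend on the instance and the inputs, but not on the labels. This covers kernel ridge regression and all other linear spectral filters, with any kernel and any parameters chosen without the labels. The kernel need not be a mixture. Let $R_n^{\rm fix}$ be the minimax risk among these methods. For integers $N\ge1$ we study the following quantity.

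\medskip\noindent\textbf{Gain of Kernel Learning}
\begin{equation}\tag{G}
 G_\Theta(N)=\sup\Bigl\{\frac{R^{\rm fix}_{Nn}}{R_n}:\ n\ge1,\ \text{normalized instances}\Bigr\}.
\end{equation}

We compare it with a game that involves neither kernels nor data. Put $h(z)=\max_{\theta\in\Theta}\ip\theta z$, and let $\Z$ be the compact set $\{z\in\R_+^M:h(z)=1\}$. One player hides $z\in\Z$. The other draws $\theta$ from a distribution $\nu$ on $\Theta$ and wins if $\ip\theta z\ge1/D$.

\medskip\noindent\textbf{Guessing Game}
\begin{equation}\tag{$\Gamma$}
\begin{aligned}
 1/\tau(D)&=\sup_\nu\,\inf_{z\in\Z}\,\nu\{\theta:\ip\theta z\ge1/D\},\\
 \Gamma_\Theta(N)&=\inf\{D\ge1:\ \tau(D)\le ND\}.
\end{aligned}
\end{equation}
The number $\tau(D)\in[1,\infty]$ is a fractional version of the number of vertices needed to approximate a convex body within a factor $D$ \cite{Bar14}. It is nonincreasing in $D$ and equals $1$ for large $D$. Thus $\Gamma_\Theta(N)$ is finite, and $\tau(D)\le ND$ for all $D>\Gamma_\Theta(N)$.

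\subsection{Learning Kernel Weights}\label{SEC-rule}
Let $V\subset L_2(P)$ have a finite orthonormal basis $(e_j)$. The \emph{projection estimator} is
\[
 \hat f_V=\sum_j\hat c_je_j,\qquad \hat c_j=\frac1n\sum_{i=1}^ny_ie_j(x_i).
\]
It is a fixed-kernel method, with kernel $\sum_je_j(x)e_j(x')$. On a normalized instance $\E[y^2\mid x]\le2$, and so
\begin{equation}\label{biasvar}
 \E\|\hat f_V-f\|^2\le\|\Pi_V^\perp f\|^2+\frac{2\dim V}{n}.
\end{equation}
To learn the weights, fix $\kappa>0$ and let $V_\theta$ be spanned by the eigenfunctions of $T_\theta$ with eigenvalue at least $\kappa$. We use the rule
\begin{equation}\label{rule}
 \hat\theta\in\argmax_{\theta\in\Theta}\|\hat f_{V_\theta}\|,\qquad \hat f=\hat f_{V_{\hat\theta}},
\end{equation}
which is a form of kernel-target alignment \cite{Cri01} for truncated kernels.

We need this rule only on \emph{diagonal instances}. These are given by orthonormal $\pm1$-valued functions $e_1,\dots,e_K$, vectors $z^1,\dots,z^K\in\Z$ and a scale $\rho>0$ through
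\begin{equation}\label{diag}
 k_m(x,x')=\rho\sum_{j=1}^Kz^j_m\,e_j(x)e_j(x').
\end{equation}
Here $T_\theta e_j=\rho\ip\theta{z^j}e_j$. Hence $\sqrt\rho\,e_j\in\F$ for every $j$, and $V_\theta$ is spanned by the $e_j$ with $j\in I_\theta:=\{j:\rho\ip\theta{z^j}\ge\kappa\}$.

\begin{lemma}\label{LemRule}
On a diagonal instance let $f=\sum_jc_je_j\in\F$, and run \eqref{rule} with arbitrary coefficient estimates $\hat c\in\R^K$. Then
\[
 \|\hat f-f\|\le2\sqrt\kappa+3\Delta,\qquad\text{where}\quad\Delta=\max_{\theta\in\Theta}\|(\hat c-c)_{I_\theta}\|.
\]
\end{lemma}
\begin{proof}
Let $f$ lie in the unit ball of $k_\theta$, and put $I=I_\theta$, $J=I_{\hat\theta}$. Then $\|c_{I^c}\|\le\sqrt\kappa$. The choice of $\hat\theta$ gives $\|\hat c_{I\setminus J}\|\le\|\hat c_{J\setminus I}\|\le\sqrt\kappa+\Delta$, so $\|c_{I\setminus J}\|\le\sqrt\kappa+2\Delta$. Finally, $\|\hat f-f\|\le\Delta+\|c_{I\setminus J}\|+\|c_{I^c}\|$.
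\end{proof}

\section{Obtaining a Fixed Kernel}\label{SEC-fixed}

In this section we construct a good fixed kernel from the mere fact that $R_n$ is small. The first step is standard: no single mixture can have many large eigenvalues.

\begin{lemma}\label{LemAssouad}
For every instance, normalized or not, $R_n>0$. With $r=\lfloor16nR_n\rfloor$ we have $\lambda_{r+1}(T_\theta)\le4R_n$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
We use Assouad's argument \cite{Tsy09}. Suppose $\lambda_j(T_\theta)>0$, let $e_1,\dots,e_j$ be leading eigenfunctions, and put $\gamma^2=\min\{\lambda_j(T_\theta)/j,1/(4n)\}$. All functions $\gamma\sum_{i\le j}\pm e_i$ belong to $\F$. Changing one sign changes the law of the sample by $2n\gamma^2\le1/2$ in Kullback--Leibler divergence, hence by at most $1/2$ in total variation. Under uniform signs, any estimator therefore gets each sign wrong with probability at least $1/4$. Thus
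\[
 R_n\ge\tfrac14j\gamma^2=\tfrac14\min\{\lambda_j(T_\theta),\,j/(4n)\}.
\]
The two claims follow with $j=1$ and $j=r+1$.
\end{proof}

Each mixture thus has a good subspace of its own. We need one subspace that serves all of them.

\begin{theorem}\label{ThmSubspace}
Let $T_1,\dots,T_M$ be positive semidefinite matrices and $\varepsilon>0$. Assume $\lambda_{r+1}(T_\theta)\le\varepsilon$ for all $\theta$ in a weight set $\Theta$.
\begin{itemize}
\item[(a)] For every $D\ge1$ with $\tau(D)<\infty$ there is a subspace $V$ with
\[
 \dim V\le24\,r\,\tau(D)\ln(8D),\qquad \max_{\theta\in\Theta}\|\Pi_V^\perp T_\theta\Pi_V^\perp\|\le32D\varepsilon .
\]
\item[(b)] There is a subspace $V$ with
\[
 \dim V\le144\,r\sqrt M,\qquad \max_{\theta\in\Theta}\|\Pi_V^\perp T_\theta\Pi_V^\perp\|\le32\sqrt M\varepsilon .
\]
\end{itemize}
\end{theorem}

For commuting matrices, (a) follows by counting. If a common eigenvector has an eigenvalue above $D\varepsilon$ for some mixture, an optimal guess gives it an eigenvalue above $\varepsilon$ with probability at least $1/\tau(D)$. So there are at most $r\tau(D)$ such eigenvectors. In general this count fails, because the $r$ leading eigenvalues are unbounded, and one huge eigenvalue makes the quadratic form large on many orthogonal vectors. We use the convexity of $\Theta$ to show that huge eigenvalues are rare once a few directions are removed. The leave-one-out argument is related to the one used for leverage scores in \cite{Coh15}. Write $\#(W>x)$ for the number of eigenvalues of $W$ above $x$.

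\begin{lemma}\label{LemLOO}
Let $W_1,\dots,W_M$ be positive semidefinite matrices with $\lambda_{r+1}(W_\theta)\le\delta$ on $\Theta$, where $\delta>0$. For every distribution $\nu$ on $\Theta$ and every integer $b\ge1$ there is a subspace $U$ with $\dim U\le r$ and
\[
 \E_{\theta\sim\nu}\,\#\bigl(\Pi_U^\perp W_\theta\Pi_U^\perp>4b\delta\bigr)\le4r/b .
\]
\end{lemma}
\begin{proof}
Draw $\theta^1,\dots,\theta^b$ independently from $\nu$ and put $W=\sum_iW_{\theta^i}$. The average of the $\theta^i$ lies in $\Theta$. Hence the projection $\Pi$ on the eigenvectors of $W$ with eigenvalue above $b\delta$ has rank at most $r$. Define
\[
 Q=W+3b\delta I,\qquad H_i=Q^{-1/2}W_{\theta^i}Q^{-1/2},\qquad n_i=\#(H_i>1/2).
\]
As $\sum_iH_i=WQ^{-1}$, we have $\sum_i\tr(\Pi H_i)\le r$ and $\|\Pi^\perp H_i\Pi^\perp\|\le1/4$. In the decomposition
\[
 H_i=H_i^{1/2}\Pi H_i^{1/2}+H_i^{1/2}\Pi^\perp H_i^{1/2}
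\]
the second term has norm at most $1/4$. So the first has at least $n_i$ eigenvalues above $1/4$, and $n_i\le4\tr(\Pi H_i)$. Therefore $\sum_in_i\le4r$, and $\E n_b\le4r/b$ by symmetry.

Fix $\theta^1,\dots,\theta^{b-1}$ so that the expectation of $n_b$ over $\theta^b$ is at most $4r/b$. Put $W'=\sum_{i<b}W_{\theta^i}$, and let $U$ be spanned by its eigenvectors with eigenvalue above $(b-1)\delta$. By convexity again, $\dim U\le r$. On a subspace of codimension $n_b$ we have $u^\top W_{\theta^b}u\le\frac12u^\top Qu$, that is,
\[
 u^\top W_{\theta^b}u\le u^\top W'u+3b\delta\|u\|^2 .
\]
If also $u\perp U$, the right side is at most $4b\delta\|u\|^2$. The Courant--Fischer theorem gives $\#(\Pi_U^\perp W_{\theta^b}\Pi_U^\perp>4b\delta)\le n_b$.
\end{proof}

We also use John's theorem \cite{John48} in the following form. Let $\{x:x^\top Ax\le1\}$ be the ellipsoid of least volume containing a compact symmetric set that spans the space. Then there are points $x_i$ of the set and numbers $\alpha_i>0$ such that the $v_i=A^{1/2}x_i$ are unit vectors and
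\begin{equation}\label{john}
 \sum_i\alpha_iv_iv_i^\top=I .
\end{equation}

\begin{proof}[of Theorem \ref{ThmSubspace}]
In case (b) put $D=\sqrt M$. Let $\delta=1/(32D)$, and rescale the matrices so that $\varepsilon=\delta$.

\emph{The subspace.} Define $\F$ by \eqref{class}, and apply John's theorem to the union of $\F$ and the Euclidean unit ball. Then $A\preceq I$, and the matrices $W_m=A^{1/2}T_mA^{1/2}$ satisfy $W_\theta\preceq I$ and $\lambda_{r+1}(W_\theta)\le\delta$ on $\Theta$. Let $V$ be the range of $I-A$. For $u\perp V$ we have $A^{1/2}u=u$, so
\[
 u^\top T_\theta u=u^\top W_\theta u\le\|u\|^2=32D\varepsilon\|u\|^2 .
\]
It remains to bound $\dim V$. A contact point $x_i$ in the unit ball satisfies $x_i^\top(I-A)x_i=0$, so $v_i=x_i\perp V$. Hence \eqref{john} gives
\begin{equation}\label{dimV}
 \dim V=\sum_i\alpha_i\|\Pi_Vv_i\|^2\le\sum_{i:\,x_i\in\F}\alpha_i .
\end{equation}

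\emph{Removing large eigenvalues.} Let $\nu$ be a distribution on $\Theta$, chosen below in terms of $\Theta$ and $D$ only. Let $U$ be the sum of the subspaces of Lemma~\ref{LemLOO} for $b=1,2,4,\dots$ with $4b\delta\le1$. Then $\dim U\le r\log_2(16D)$. Put $\bar W_m=\Pi_U^\perp W_m\Pi_U^\perp$. Given $x\in[4\delta,1]$, take the $b$ with $4b\delta\le x<8b\delta$. Since compression does not increase eigenvalues,
\[
 \E_\nu\,\#(\bar W_\theta>x)\le4r/b\le32r\delta/x .
\]
We integrate this over $[4\delta,1]$ against $1$ and against $2(x-4\delta)$. As $\bar W_\theta\preceq I$, we obtain
\begin{equation}\label{traces}
 \E_\nu\tr(\bar W_\theta-4\delta I)_+\le32r\delta\ln(8D),\qquad
 \E_\nu\tr(\bar W_\theta-4\delta I)_+^2\le64r\delta .
\end{equation}

\emph{Passing to the game.} Call $i$ \emph{good} if $x_i\in\F$ and $\|\Pi_Uv_i\|\le1/2$, and let $\alpha$ be the sum of $\alpha_i$ over the good $i$. By \eqref{john}, $\sum_i\alpha_i\|\Pi_Uv_i\|^2=\dim U$. With \eqref{dimV} this yields
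\begin{equation}\label{dimV2}
 \dim V\le\alpha+4r\log_2(16D).
\end{equation}
The seminorm $|u|=\max_\theta(u^\top W_\theta u)^{1/2}$ is the support function of $A^{1/2}\F$, and $|u|\le\|u\|$. For good $i$ we have $v_i\in A^{1/2}\F$, so $|v_i|=1$ and $|\Pi_U^\perp v_i|\ge1/2$. In other words, the nonnegative vector $z^i=(v_i^\top\bar W_mv_i)_{m=1}^M$ satisfies $h(z^i)\ge1/4$. For a convex function $\varphi\ge0$, Jensen's inequality and \eqref{john} give
\begin{equation}\label{jensen}
 \sum_{i\text{ good}}\alpha_i\,\varphi(\ip\theta{z^i})\le\sum_i\alpha_i\,v_i^\top\varphi(\bar W_\theta)v_i=\tr\varphi(\bar W_\theta).
\end{equation}

\emph{Case (a).} Let $\nu$ win against every $z\in\Z$ with probability at least $1/(2\tau(D))$. For good $i$ we then have $\ip\theta{z^i}\ge1/(4D)=8\delta$ with at least this probability, so $\E_\nu(\ip\theta{z^i}-4\delta)_+\ge2\delta/\tau(D)$. By \eqref{traces} and \eqref{jensen}, $\alpha\le16r\tau(D)\ln(8D)$. Since $\log_2(16D)\le2\ln(8D)$, the claim follows from \eqref{dimV2}.

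\emph{Case (b).} Apply John's theorem to $\Theta\cup-\Theta$ in its linear span. It gives points $\theta^j\in\Theta$ and weights $\beta_j>0$, of sum at most $M$, with $h(z)^2\le\sum_j\beta_j\ip{\theta^j}z^2$ for all $z\ge0$. Let $\nu$ be proportional to these weights; this is the optimal design of \cite{KieWol60}. For good $i$, the $L_2(\nu)$-norm of $\ip\theta{z^i}$ is at least $1/(4\sqrt M)=8\delta$. Hence $\E_\nu(\ip\theta{z^i}-4\delta)_+^2\ge16\delta^2$. By \eqref{traces} and \eqref{jensen}, $\alpha\le4r/\delta=128r\sqrt M$. Since $\log_2(16\sqrt M)\le4\sqrt M$, the claim follows from \eqref{dimV2}.
\end{proof}

\section{Theoretical Results}\label{SEC-theory}

We can now show that the guessing game determines the gain.

\begin{theorem}\label{MainTheorem}
For every weight set $\Theta\subset\R_+^M$ and every $N\ge1$,
\begin{equation}\label{MainBound}
 \frac1{140}\,\Gamma_\Theta(N)\;\le\;G_\Theta(N)\;\le\;C\min\Bigl\{\Gamma_\Theta(N)\ln\bigl(8\Gamma_\Theta(N)\bigr),\ \sqrt M\Bigr\}.
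\end{equation}
The lower bound holds already when the base kernels are weighted linear kernels on a hypercube and the learner uses the rule \eqref{rule}.
\end{theorem}

The upper bound applies to all learners, whether or not they compute kernel weights, and the gap between the two sides is at most logarithmic in the gain itself. As a first example, consider classical $\ell_1$ MKL. A weight vector has at most $D$ entries of size $1/D$ or more, so hiding a random coordinate vector shows $\tau(D)\ge M/D$. Hence $G_\Theta(1)$ has the exact order $\sqrt M$. For kernels of rank one in fixed design, this order follows up to logarithms from \cite{DLM90,Zha13}. The theorem shows that no choice of kernels and no other weight set can exceed it.

\medskip
\begin{proof}[of Theorem \ref{MainTheorem}]
\emph{Upper bound.} Fix a normalized instance, a sample size $n$, and $D>\Gamma_\Theta(N)$. The operator $\sum_mT_m$ is compact. So for every $\eta>0$, the projection $\Pi$ on finitely many of its leading eigenfunctions satisfies $\|f-\Pi f\|^2\le\eta$ on $\F$. By Lemma~\ref{LemAssouad}, Theorem~\ref{ThmSubspace} applies to the $\Pi T_m\Pi$ on the range of $\Pi$, with $r\le16nR_n$ and $\varepsilon=4R_n$. The subspace $V$ of part (a) satisfies $\|\Pi_V^\perp f\|^2\le\eta+128DR_n$ on $\F$. We use \eqref{biasvar} with $Nn$ examples, let $\eta\to0$, and recall that $\tau(D)\le ND$:
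\[
 R^{\rm fix}_{Nn}\le128DR_n+\frac{768\,R_n\,\tau(D)\ln(8D)}{N}\le CD\ln(8D)\,R_n .
\]
Now let $D$ decrease to $\Gamma_\Theta(N)$. In the same way, part (b) gives $R^{\rm fix}_{Nn}\le C\sqrt MR_n$.

\emph{A hard distribution.} Let $D=1$ or $1<D<\Gamma_\Theta(N)$. It suffices to prove $G_\Theta(N)\ge D/140$. We claim that there is a distribution $\pi$ on a finite set $\Z_0\subset\Z$ with
\begin{equation}\label{caps}
 \pi\{z:\ip\theta z\ge2/D\}<\frac1{ND}\qquad\text{for all }\theta\in\Theta .
\end{equation}
For $D=1$ these sets are empty. Otherwise choose $\Z_0$ so that every $z\in\Z$ has a $z'\in\Z_0$ with $|\ip\theta{z-z'}|\le1/D$ on $\Theta$. Only finitely many subsets of $\Z_0$ occur in \eqref{caps}. If no $\pi$ satisfied \eqref{caps}, the minimax theorem for finite games would give a $\nu$ with $\nu\{\theta:\ip\theta{z'}\ge2/D\}\ge1/(ND)$ for all $z'\in\Z_0$. Then $\tau(D)\le ND$, which contradicts $D<\Gamma_\Theta(N)$. As the inequalities are strict, we may take $\pi$ rational.

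Let $K$ be a large multiple of the denominators of $\pi$, and let the list $z^1,\dots,z^K$ contain each $z\in\Z_0$ exactly $K\pi(z)$ times. Consider the diagonal instance \eqref{diag} with
\[
 P\text{ uniform on }\{\pm1\}^K,\qquad e_j\text{ the $j$th coordinate},\qquad n=K^2,\qquad\rho=\frac K{Nn}.
\]
It is normalized, since $k_\theta(x,x)\le\rho K\le1$.

\emph{Fixed kernels fail.} For a fixed-kernel method with $Nn$ examples, condition on the inputs and put $b_j=\sum_i\ip{g_i}{e_j}e_j(x_i)$. By the Cauchy--Schwarz inequality, $\sum_i\ip{g_i}{e_j}^2\ge b_j^2/(Nn)$. So the variance of the method is at least $\frac\rho K\sum_jb_j^2$, and its squared bias at $f=\sqrt\rho\,e_j$ is at least $\rho(1-b_j)^2$. Averaging over $j$ and over the inputs gives
\begin{equation}\label{fixlower}
 R^{\rm fix}_{Nn}\ge\inf_{b\in\R^K}\frac\rho K\sum_{j=1}^K\bigl((1-b_j)^2+b_j^2\bigr)=\frac\rho2 .
\end{equation}

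\emph{Learning succeeds.} Run \eqref{rule} with $\kappa=2\rho/D$. By \eqref{caps}, each set $I=I_\theta$ has at most $K/(ND)$ elements, and at most $2^{|\Z_0|}$ different sets occur. Write $(\hat c-c)_I=\frac1n\sum_i\zeta_i$ with the independent centered vectors $\zeta_i=(y_ie_j(x_i)-c_j)_{j\in I}$. Their covariance satisfies $\Sigma\preceq2\,\mathrm{Id}$, and $\E\|\zeta_i\|^4\le16K^2\,\E y^4\le160K^2$. For $X_I=\|(\hat c-c)_I\|^2$ it follows that
\[
 \E X_I\le\frac{2|I|}n\le\frac{2\rho}D,\qquad
 \mathrm{Var}\,X_I\le\frac{\E\|\zeta_1\|^4}{n^3}+\frac{2\tr\Sigma^2}{n^2}\le\frac{168K}{n^2}=\frac{168N^2\rho^2}K .
\]
Here we used that the terms $\ip{\zeta_i}{\zeta_{i'}}$ with $i\le i'$ are uncorrelated. Therefore
\[
 \E\Delta^2=\E\max_IX_I\le\frac{2\rho}D+2^{|\Z_0|}\,\frac{13N\rho}{\sqrt K}\le\frac{3\rho}D
\]
once $K$ is large. Lemma~\ref{LemRule} gives $R_n\le8\kappa+18\cdot3\rho/D=70\rho/D$. Together with \eqref{fixlower}, this shows $G_\Theta(N)\ge D/140$.
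\end{proof}

\section{Sparse and Non-Sparse Regularizers}\label{SEC-examples}

We now solve the game for the regularizers used in practice. Throughout this section,
\[
 \ell=\ln(eM),\qquad L=\min\{M,\lceil\ln(eN)\rceil\}.
\]

\subsection{Symmetric Weight Sets}
Call $\Theta$ \emph{symmetric} if it is invariant under permutations of the coordinates, and if $0\le\theta'\le\theta\in\Theta$ implies $\theta'\in\Theta$. For a set $S$ of $s$ coordinates, let $1/\psi(s)$ be the largest $c$ with $c\one_S\in\Theta$. For instance, $\psi(s)=s^{1/q}+\mu$ for $\Theta_{q,\mu}$. Averaging over the permutations of $S$ shows $h(\one_S)=s/\psi(s)$. Both $\psi(s)$ and $s/\psi(s)$ are nondecreasing, and the $j$th largest entry of any $\theta\in\Theta$ is at most $1/\psi(j)$. With $s,t$ ranging over $\{1,\dots,M\}$, define
\begin{align}
 \Lambda_1&=\max_{s,t}\ \min\Bigl\{\frac{\psi(M)}{\psi(s)},\ \frac{s\,\psi(t)}{\psi(s)},\ \frac M{stN}\Bigr\},\label{Lam1}\\
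 \Lambda_2&=\max_s\ \min\Bigl\{\frac{\psi(M)}{\psi(s)},\ \frac{s\,\psi(L)}{L\,\psi(s)}\Bigr\},\label{Lam2}
\end{align}
and $\Lambda=\max\{\Lambda_1,\Lambda_2\}$. Note that $\Lambda\le M$, and that $\Lambda_2\ge1$ by the choice $s=L$.

\begin{theorem}\label{ThmSym}
For every symmetric weight set, $\Lambda/(5\ell)\le\Gamma_\Theta(N)\le8\ell^2\Lambda$. Hence $\Lambda/(C\ell)\le G_\Theta(N)\le C\ell^3\Lambda$.
\end{theorem}

In the hard instances behind this bound, each feature is shared by $s$ of the kernels. The case $s=1$ is that of uncorrelated kernels.

\medskip
\begin{proof}
\emph{Lower bound.} We hide a multiple of $\one_S$, for a uniformly random set $S$ of size $s$. Fix $\theta\in\Theta$ and $t$, and let $X$ be the sum of $\theta_m$ over those $m\in S$ that are not among the $t-1$ largest coordinates of $\theta$. Each term is at most $1/\psi(t)$, and $\E X\le s/\psi(M)$. Exponential moments for sampling without replacement are at most those for sampling with replacement \cite[Theorem 4]{Hoe63}. Since $e^x\le1+2x$ on $[0,1]$, we get $\E e^{\psi(t)X}\le e^{2\psi(t)\E X}$. Thus for $u\ge0$,
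\begin{equation}\label{chernoff}
 \Pr\bigl[X>2s/\psi(M)+u/\psi(t)\bigr]\le e^{-u}.
\end{equation}
We may assume $\Lambda\ge5\ell$. If $\Lambda=\Lambda_1$, take the maximizers $s,t$ in \eqref{Lam1} and $u=\ln M$. The set $S$ meets the $t-1$ largest coordinates with probability at most $s(t-1)/M$. So, except with probability $st/M\le1/(N\Lambda)$,
\[
 \ip\theta{\one_S}\le\frac{2s}{\psi(M)}+\frac{\ln M}{\psi(t)}\le\frac{2\ell}\Lambda\,h(\one_S).
\]
If $\Lambda=\Lambda_2$, then $L<M$, because $L=M$ gives $\Lambda_2=1$. Take the maximizer $s$ in \eqref{Lam2}, $t=L$ and $u=\ln(NM)\le L\ell$. The $L-1$ largest coordinates sum to at most $L/\psi(L)$. So, except with probability $1/(NM)\le1/(N\Lambda)$,
\[
 \ip\theta{\one_S}\le\frac{2s}{\psi(M)}+\frac{(1+\ell)L}{\psi(L)}\le\frac{4\ell}\Lambda\,h(\one_S).
\]
In both cases, for $D=\Lambda/(5\ell)$ every guess wins with probability at most $1/(N\Lambda)$. Hence $\tau(D)>ND$ and $\Gamma_\Theta(N)\ge D$.

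\emph{Upper bound.} Let $z\in\Z$ have decreasing rearrangement $(z_{(j)})$. Then
\[
 1=h(z)\le\sum_j\frac{z_{(j)}}{\psi(j)}\le\ell\max_s\frac{s\,z_{(s)}}{\psi(s)} .
\]
So $z\ge\one_S/(\ell\,h(\one_S))$ for some set $S$; let $s=|S|$. We guess as follows. Draw $t$ uniformly from the list consisting of $M$ and the powers of two below $M$, which has at most $2\ell$ entries. Then draw a uniform set $S'$ of size $t$ and play $\one_{S'}/\psi(t)$. We claim that some $t$ in the list satisfies
\begin{equation}\label{hit}
 \Pr\Bigl[\frac{|S\cap S'|}{\psi(t)}\ge\frac{h(\one_S)}{2\ell\Lambda}\Bigr]\ge\frac1{4N\Lambda}.
\end{equation}
This gives $\tau(2\ell^2\Lambda)\le8\ell N\Lambda$, and therefore $\Gamma_\Theta(N)\le8\ell^2\Lambda$.

If $\psi(M)/\psi(s)\le\Lambda$, then $t=M$ satisfies \eqref{hit}. Otherwise \eqref{Lam2} and \eqref{Lam1} imply:
\begin{itemize}
\item[(i)] $L/\psi(L)\ge h(\one_S)/\Lambda$;
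\item[(ii)] for each $t\le M$, either $1/\psi(t)\ge h(\one_S)/\Lambda$ or $st/M\ge1/(N\Lambda)$.
\end{itemize}
Suppose the first alternative in (ii) holds for $t=1$, and let $t'$ be the largest integer for which it holds. Then $t'<M$. Let $t$ be the largest power of two with $t\le t'$. Applying (ii) to $t'+1\le2t$ gives $st/M\ge1/(2N\Lambda)$. So $S'$ meets $S$ with probability at least $1-e^{-st/M}\ge1/(4N\Lambda)$, which proves \eqref{hit}.

In the remaining case $s/M\ge1/(N\Lambda)$. If $N<M$, then $L\le2\ell$ and (i) gives $1/\psi(1)\ge h(\one_S)/(2\ell\Lambda)$, so $t=1$ satisfies \eqref{hit}. If $N\ge M$, let $t$ be the largest power of two with $t\le\min\{s,\ln N/\ln M\}$. Then $S'\subset S$ with probability at least $M^{-t}\ge1/N$, and it remains to bound $t/\psi(t)$ from below. If $2t>s$, it is at least $h(\one_S)/2$. Otherwise $L\le2+\ln N\le2t\ell$, and by (i)
\[
 \frac t{\psi(t)}\ge\min\Bigl\{1,\frac tL\Bigr\}\frac L{\psi(L)}\ge\frac{h(\one_S)}{2\ell\Lambda}.
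\]
This proves \eqref{hit}. The bounds on $G_\Theta(N)$ follow from Theorem~\ref{MainTheorem}.
\end{proof}

\subsection{Block Norms and the Elastic Net}
We write $\approx$ for equality up to a factor $C(\ln eM)^C$, uniformly in all parameters.

\begin{corollary}\label{CorExp}
For the block norm with $p=2q/(q+1)\in[1,2)$,
\begin{equation}\label{lq}
 G_\Theta(N)\approx\max\Bigl\{g,\ (M/L)^{\frac{q-1}{q^2}}\Bigr\},\qquad
 g=\begin{cases}(M/N)^{\frac1{q+1}},&p\le4/3,\\[1mm](M^{q-1}/N)^{\frac1{q^2-q+1}},&p\ge4/3.\end{cases}
\end{equation}
For the elastic net with $1\le\mu\le M$,
\begin{equation}\label{enet}
 G_\Theta(N)\approx\max\Bigl\{\sqrt{\frac M{\mu N}},\ \min\Bigl\{\frac M\mu,\ 1+\frac\mu L\Bigr\}\Bigr\}.
\end{equation}
\end{corollary}

\begin{table}[t]
\begin{center}
\caption{Exponent $\gamma$ of the gain $G_\Theta(N)=M^{\gamma+o(1)}$. In the last column $c\ge1$ is any constant.}
\label{tab}
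\medskip
\begin{tabular}{l|c|c}
 & same data, $N=1$ & more data, $N=M^c$\\\hline\hline
$1$-block-norm & $1/2$ & $0$\\
$6/5$-block-norm & $2/5$ & $2/9$\\
$4/3$-block-norm & $1/3$ & $1/4$\\
$3/2$-block-norm & $2/7$ & $2/9$\\\hline
$\mu=\sqrt M$ elastic net & $1/2$ & $1/2$\\
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} lists some values. In both formulas the first term disappears when the fixed kernel receives more data, while the second depends on $N$ only through $\ln N$. For block norms the exponent $(q-1)/q^2$ of the second term vanishes at $p=1$ and as $p\to2$, and is largest at $p=4/3$. The elastic net with $\mu=\sqrt M$ attains the universal limit of Theorem~\ref{MainTheorem}, up to logarithms, and keeps it against polynomially more data.

These effects are due to correlations. Suppose that the $T_m$ have mutually orthogonal ranges, which is the uncorrelated case of \cite{KloBla11}. Split the kernels into $\lceil M/t\rceil$ groups of size at most $t$, and apply Lemma~\ref{LemAssouad} to the weight $1/\psi(t)$ on each group. It follows that the $T_m$ together have at most $r\lceil M/t\rceil$ eigenvalues above $4R_n\psi(t)$. Orthogonally to the corresponding eigenfunctions, every $T_\theta$ has norm at most $4R_n\psi(t)/\psi(1)$. By \eqref{biasvar}, the gain is at most
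\[
 C\min_t\Bigl(\frac{\psi(t)}{\psi(1)}+\frac M{tN}\Bigr).
\]
This is bounded by a constant for $N\ge M$. For block norms and $N=1$ it has order $M^{1/(q+1)}=M^{1-p/2}$, which is below \eqref{lq} by a power of $M$ exactly when $p>4/3$.

\medskip
\begin{proof}[of Corollary \ref{CorExp}]
We compute $\Lambda$. Letting $s$ and $t$ be real numbers in $[1,M]$ changes it by at most a constant factor. Denote the three terms in \eqref{Lam1} by $A_1,A_2,A_3$.

For block norms put $a=1/q$, so that $\psi(s)=s^a$. The two terms in \eqref{Lam2} are equal at $s=M^aL^{1-a}$, which gives $\Lambda_2=(M/L)^{a(1-a)}$. Next, $A_1=(M/s)^a$ and $A_2=s^{1-a}t^a$, so
\[
 A_2A_3^a=(M/N)^as^{1-2a},\qquad A_1^{(1-2a)/a}A_2A_3^a=M^{1-a}N^{-a}.
\]
A minimum is at most a weighted geometric mean. So $\Lambda_1\le g$, by the first identity if $a\ge1/2$ and by the second if $a<1/2$. For the converse we may assume $g>1$.
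\begin{itemize}
\item If $a\ge1/2$, the choice $s=1$, $t=g^{1/a}$ gives $A_1\ge A_2=A_3=g$.
\item If $a<1/2$ and $g\ge M^{a(1-a)}$, the choice $s=Mg^{-1/a}$, $t=g^{1/a-1}/N$ gives $A_1=A_2=A_3=g$. It is admissible because $g\le M^a$ and $t^a=g^{1/a}M^{a-1}\ge1$.
\item If $a<1/2$ and $1<g<M^{a(1-a)}$, then $a\ln N<\ln M$. Hence $L^a\le(2\ell/a)^a\le3\ell$ and $g\le3\ell\Lambda_2$.
\end{itemize}
This proves \eqref{lq}.

For the elastic net, $\psi(s)=s+\mu$. Let $g_1$ and $g_2$ be the two terms of the maximum in \eqref{enet}. The terms in \eqref{Lam2} are $A_1\le2M/\mu$ and $\frac s{s+\mu}(1+\mu/L)$. So $\Lambda_2\le2g_2$, and $s=\mu$ gives $\Lambda_2\ge g_2/2$. If $N\ge M$, then $\Lambda_1\le1$. Otherwise $L\le2\ell$, and $A_2\le st/\mu+\mu$ yields
\[
 \min\{A_1,A_2,A_3\}\le\min\{st/\mu,A_3\}+\min\{\mu,A_1\}\le g_1+4\ell g_2 .
\]
Finally, if $g_1\ge1$, the choice $s=1$, $t=\mu g_1$ gives $\Lambda_1\ge g_1/2$.
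\end{proof}

\subsection{An Exponential Separation}
By \eqref{lq}, for $1<p<2$ a polynomial gain remains even for $N=\exp(M^{0.99})$. On normalized instances this happens at very small risks, as it must, since the Rademacher bounds of type (I) apply to the sum kernel. If we bound the class only in $L_2(P)$, the separation appears at constant accuracy.

\begin{theorem}\label{ThmExp}
Let $1<q<\infty$, $0<\epsilon<1$ and $\Theta=\Theta_{q,0}$. There is a constant $B=B(q,\epsilon)$ such that for every $d\ge1$ there are $M\le Bd$ kernels on the uniform cube $\{\pm1\}^d$, with $\|f\|\le1$ on $\F$, for which the following holds.
\begin{itemize}
\item[(a)] For every $f\in\F$, the rule \eqref{rule} with median-of-means coefficients and at most $Bd$ examples achieves $\|\hat f-f\|^2\le\epsilon$ with probability at least $1-2^{-d}$.
\item[(b)] If the output of an estimator lies in a subspace of dimension at most $J$ that does not depend on the labels, its risk is at least $1-J2^{-d}$ for some $f\in\F$.
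\end{itemize}
\end{theorem}

Part (b) is the familiar dimension argument for parities \cite{AllLi19,KMS20}. The new point is that all $2^d$ parities fit into a learnable MKL class with only $O(d)$ weights. With $J=n$, part (b) covers all fixed-kernel methods, and also support vector machines with any kernel chosen without the labels. With $J=nM'$, it covers every expansion $\sum_{m,i}\alpha_{mi}k'_m(x_i,\cdot)$ in $M'$ kernels fixed in advance. In particular, the convex criterion of \cite{KRB10} needs exponentially many examples on this class, for any loss.

No such example exists for $q=1$. In that case the sum of the $r$ leading eigenspaces of the $T_m$, with $r$ from Lemma~\ref{LemAssouad}, has dimension at most $16MnR_n$ and approximates all of $\F$ within squared distance $4R_n$.

\medskip
\begin{proof}[of Theorem \ref{ThmExp}]
Let $q^*=q/(q-1)$ and $\kappa=\epsilon/16$. Choose an integer $r$ with $2r^{-1/q}<\kappa$, and put $\beta=r^{-q^*-1}$ and $M=\lceil4^{1/\beta}\rceil d$. Among the $d$-subsets of $\{1,\dots,M\}$, the fraction that meet a given one in at least $\beta d$ points is at most $2^d(d/M)^{\beta d}\le2^{-d}$. A greedy choice therefore gives $K=2^d$ sets $S_j$ of size $d$ whose pairwise intersections have fewer than $\beta d$ points. Put $z^j=d^{-1/q^*}\one_{S_j}$, so that $h(z^j)=\|z^j\|_{q^*}=1$. We take the diagonal instance \eqref{diag} with $\rho=1$ and the parity functions as $e_1,\dots,e_K$. Then $\F$ contains every $e_j$, and $\|f\|\le1$ on $\F$.

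Consider any $r$ of the sets. At most $rd$ points are covered once, and at most $r^2\beta d$ points are covered more than once. So the sum of the corresponding vectors satisfies $\|\sum z^j\|_{q^*}^{q^*}\le r+r^{q^*+2}\beta=2r$. By H\"older's inequality, for each $\theta\in\Theta$ one of them has $\ip\theta{z^j}\le(2r)^{1/q^*}/r<\kappa$. Hence $|I_\theta|<r$ for all $\theta$.

The variable $y\,e_j(x)$ has mean $c_j$ and second moment at most $2$. Put $\gamma^2=\epsilon/(36r)$, and let $\hat c_j$ be the median of its averages over $12d+1$ disjoint blocks of $\lceil8/\gamma^2\rceil$ examples. By Chebyshev's inequality, each average errs by more than $\gamma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-12d/8}\le4^{-d}$. Thus $\Delta\le\sqrt r\gamma$ with probability at least $1-2^{-d}$, and Lemma~\ref{LemRule} gives (a).

For (b), let $V$ be the subspace; its law does not depend on $f$. Since $\sum_j\|\Pi_Ve_j\|^2\le J$, the average risk over $f=e_1,\dots,e_K$ is at least $1-J/K$.
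\end{proof}

\section{Conclusion}

We determined the largest minimax advantage of learning the kernel for every convex weight set, up to one logarithmic factor and without assumptions on the correlations between kernels. The advantage never exceeds order $\sqrt M$. For $\ell_1$ MKL it can be offset by a factor $M$ in sample size. For the non-sparse block norms with $p<2$ and for the elastic net with $\mu=M^{c}$, $0<c<1$, no polynomial factor suffices, and the surviving advantage is largest at $p=4/3$ and at $\mu=\sqrt M$, respectively.

These statements concern the squared loss and the most favorable kernels, so they do not predict the gain on a particular data set. They are also statistical: we do not claim that the rule \eqref{rule} can be computed efficiently. It remains open how much of the gain is available in polynomial time, and whether the logarithm in \eqref{MainBound} is needed.

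\small
\begin{thebibliography}{99}

\bibitem{AllLi19} Z.~Allen-Zhu and Y.~Li. What can ResNet learn efficiently, going beyond kernels? In \emph{NeurIPS}, 2019.

\bibitem{Bar14} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices}, 2014.

\bibitem{Coh15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{Cor09} C.~Cortes. Can learning kernels help performance? Invited talk, \emph{ICML}, 2009.

\bibitem{CMR10} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Generalization bounds for learning kernels. In \emph{ICML}, 2010.

\bibitem{Cri01} N.~Cristianini, J.~Shawe-Taylor, A.~Elisseeff, and J.~Kandola. On kernel-target alignment. In \emph{NIPS}, 2001.

\bibitem{DonJoh94} D.~L. Donoho and I.~M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probability Theory and Related Fields}, 99, 1994.

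\bibitem{DLM90} D.~L. Donoho, R.~C. Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18, 1990.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{John48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.

\bibitem{JudNem18} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Annals of Statistics}, 46, 2018.

\bibitem{KMS20} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem{KieWol60} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

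\bibitem{KloBla11} M.~Kloft and G.~Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

\bibitem{KRB10} M.~Kloft, U.~R\"uckert, and P.~L. Bartlett. A unifying view of multiple kernel learning. arXiv:1005.0437, 2010.

\bibitem{KolYua10} V.~Koltchinskii and M.~Yuan. Sparsity in multiple kernel learning. \emph{Annals of Statistics}, 38, 2010.

\bibitem{Lan04} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem{MicPon05} C.~A. Micchelli and M.~Pontil. Learning the kernel function via regularization. \emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem{Ney25} M.~Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.

\bibitem{SreBen06} N.~Srebro and S.~Ben-David. Learning bounds for support vector machines with learned kernels. In \emph{COLT}, 2006.

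\bibitem{Suz11} T.~Suzuki. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781, 2011.

\bibitem{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Zha13} L.~Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Annals of Statistics}, 41, 2013.

\end{thebibliography}

\end{document}
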